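# Byzantine-Resilient Dynamic Consensus of High Order: Sharp Fault Threshold and Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies dynamic average consensus of order $m$ when up to $F$ of the $n$ agents are Byzantine. Each honest agent holds a scalar signal with a known bound on its $(m+1)$-th derivative. The honest agents must agree, in real time, on one signal and its first $m$ derivatives. This signal must have a bounded $(m+1)$-th derivative, and its distance to the honest average must be at most $\gamma$ times the current spread of the honest signals. We prove that every deterministic causal protocol needs
$$n>2^{m+1}F\qquad\text{and}\qquad \gamma\ge \frac{(2^{m+1}-1)F}{n-F},$$
even if a transient and a bounded additive error are allowed. Both bounds are attained on every known $(2F+1)$-connected graph with labeled agents and $n>3F$. They are attained exactly when communication is instantaneous, and up to an error $O(\tau^{m+1})$ when agreement on one sample takes time $\tau$. The protocol rests on a new causal finiteness principle of Whitney type. No computational efficiency is claimed for it.

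## 1 Introduction

Many coordination tasks require a network to follow the average of signals that change in time [11]. Linear protocols do this with a residual error, which first order sliding modes can remove [9]. When the result is the reference for a vehicle or another high order plant, its derivatives are needed as well. The EDCHO protocol of Aldana-López, Aragüés and Sagüés [1] was designed to deliver the average and its first $m$ derivatives exactly. Later work treated agents that join or leave [2] and developed a Lyapunov theory [3]. In all these protocols, every agent is trusted.

Byzantine agents, which may send arbitrary messages, are well understood in static problems. Agreement is possible with $3F+1$ agents on a $(2F+1)$-connected graph [6, 14]. Medians and trimmed means keep a scalar estimate within the honest range [12], and the bias they must incur is studied in [4]. Synchronous agreement within the convex hull of the honest vectors in $\mathbb R^d$, $d\ge2$, takes $(d+1)F+1$ agents [13]. For time-varying signals, there are resilient trackers with bounded error that rely on trusted agents or on leaders [17, 18].

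These two lines of work do not combine directly. A trimmed mean of smooth signals has corners where the signals cross, so its derivative jumps. Filtering the corners away can move the estimate outside the honest range. One could treat a signal and its derivatives as a vector in $\mathbb R^{m+1}$, which suggests that $(m+2)F+1$ agents suffice. However, the entries of a resilient vector estimate need not be derivatives of one another. To our knowledge, it was not known whether any number of agents makes smoothness and resilience compatible in real time.

### 1.1 Contributions

For deterministic protocols and scalar signals with bounded $(m+1)$-th derivative, we determine both the fault threshold and the best accuracy. The threshold $n>2^{m+1}F$ is exponential in the order. The impossibility part holds on every graph, with unlimited memory and communication. The matching protocol needs only the usual conditions for Byzantine agreement.

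The main tool is related to Whitney's extension problem [16]. Fefferman, Israel and Luli [7] proved that a smooth function satisfying pointwise convex constraints exists if every subfamily of a certain bounded size can be satisfied with a uniform bound. Jiang, Luli and O'Neill [10], following [5, 15], reduced that size to $2^{\dim\mathcal P}$, where $\mathcal P$ is the space of Taylor polynomials. On the time axis, the functions they produce depend on future data, so they do not define protocols. The sharp principle of Fefferman and Shvartsman [8] holds on every metric space, but concerns Lipschitz selections only. We prove a causal principle of arbitrary order. For it, the number $2^{m+1}$ is sharp, although time has a single dimension.

Section 2 states the problem, and Section 3 gives the protocol and the main result, Theorem 6. Sections 4 and 5 establish the causal finiteness principle. Section 6 constructs the attack behind the lower bounds. Theorem 6 is proved in Section 7 and illustrated in Section 8.

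### 1.2 Notation

Fix an integer $m\ge0$, and write $p=m+1$ and $N=2^{p}$. A function of time is *regular* if it is $C^m$ and its $m$-th derivative is locally Lipschitz. Bounds on its $p$-th derivative are understood almost everywhere. Its *jet* at $t$ consists of its derivatives of orders $0,\dots,m$. For a nonempty $H\subseteq\mathcal V=\{1,\dots,n\}$, the average and the spread are
$$\bar u_H=\frac1{|H|}\sum_{i\in H}u_i,\qquad \Delta_H=\max_{i\in H}u_i-\min_{i\in H}u_i .$$
The letter $C$ denotes constants that depend only on $m$ and may change between occurrences. We set $0^0=1$.

## 2 Problem statement

Consider $n$ agents on an undirected graph $\mathcal G$, and let $0\le F<n$. An unknown set $H$ of at least $n-F$ agents is *honest* and follows the protocol. The others may collude and send arbitrary messages. Agent $i$ has a signal $u_i(t)$, $t\ge0$, and outputs $y_{i,0}(t),\dots,y_{i,m}(t)$.

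Protocols are deterministic and causal. In particular, when all agents follow the protocol, the outputs at time $t$ are determined by the signals up to time $t$. The lower bounds use no other property of a protocol.

**Assumption 1.** Each honest signal is regular and satisfies $|u_i^{(m+1)}|\le L$, with $L>0$ known. As in [1], agent $i$ has access to the current jet of $u_i$.

**Definition 2 (Resilient exact dynamic consensus).** A protocol achieves *resilient EDC with accuracy* $\gamma\ge0$ if the following holds in every execution satisfying Assumption 1. There are finite $T,M$ and a regular function $y$ such that, for $t\ge T$,
$$y_{i,\mu}(t)=y^{(\mu)}(t)\qquad (i\in H,\ 0\le\mu\le m), \tag{1}$$
$$|y^{(m+1)}(t)|\le M, \tag{2}$$
$$|y(t)-\bar u_H(t)|\le\gamma\,\Delta_H(t). \tag{3}$$
It achieves *practical* resilient EDC if this holds with a finite constant $E$ added to the right side of (3). The constants $T,M,E$ may depend on the execution.

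For $F=0$ and $\gamma=0$, this is the exact dynamic consensus of [1]. Condition (2) says that a chain of $m+1$ integrators can follow $y$ with bounded input. Condition (3) makes the error vanish whenever the honest signals coincide.

**Problem 3.** Determine the values of $n,F,m,\gamma$ for which resilient EDC can be achieved.

**Remark 4.** For $F,m\ge1$, condition (3) cannot also be imposed on the first derivatives, however large $n$ is. Let all agents follow the protocol, and let their signals move one at a time from $0$ to $1$, then one at a time back to $0$, forever. The moving agent could be faulty, which forces $\dot y=0$ eventually. Yet (3) forces $y$ to visit both $0$ and $1$.

## 3 The resilient protocol

Let $n>NF$. The protocol uses the agreement routine of Appendix B, under the following assumption.

**Assumption 5.** The agents have distinct labels, know $\mathcal G$, and communicate synchronously. The graph is $(2F+1)$-connected, and $n>3F$.

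The last inequality is automatic when $m\ge1$. The protocol has two stages.

**Common signals.** The honest agents first build common regular signals $v_1,\dots,v_n$.

With *instantaneous communication*, the routine is run at every instant. Agent $j$ submits its jet at $t=0$, and $u_j(t)$ at each $t>0$. The signal $v_j$ equals the agreed values for as long as they form a regular function with the announced initial jet and with $p$-th derivative bounded by $L$. From the supremum of such times on, $v_j$ is continued by its Taylor polynomial of degree $m$.

With *sampled communication*, the routine takes at most one period $\tau$. At time $l\tau$, agent $j$ submits its Taylor polynomial $P_{j,l}$ of degree $m$. For $l\ge1$, the agreed polynomial is replaced by $P_{j,l-1}$ unless
$$|(P_{j,l}-P_{j,l-1})^{(\mu)}(l\tau)|\le L\tau^{p-\mu},\qquad 0\le\mu\le m. \tag{4}$$
Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Set $v_j=P_{j,0}$ on $[0,2\tau]$ and, for $l\ge1$,
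$$v_j=P_{j,l-1}+\chi(t/\tau-l-1)\,(P_{j,l}-P_{j,l-1})\quad\text{on }[(l+1)\tau,(l+2)\tau]. \tag{5}$$

In both cases $|v_j^{(p)}|\le L'$ for every $j$, honest or not. Here $L'=L$ in the first case, and $L'=CL$ in the second, by (4) and the Leibniz rule.

**Selection.** For every $H\subseteq\mathcal V$ with $|H|\ge n-F$, define the interval
$$G_H(v,t)=\operatorname{conv}\{\bar v_R(t):R\subseteq H,\ |H\setminus R|\le(N-1)F\}. \tag{6}$$
Each such $R$ is nonempty because $n>NF$. A *selector* is a causal map $v\mapsto y$, defined for all regular $v$ with the agreed initial jets and $|v_j^{(p)}|\le L'$, such that $y$ is regular and
$$|y^{(p)}|\le CL',\qquad y(t)\in G_H(v,t)\quad\text{for all such }H\text{ and all }t\ge0. \tag{7}$$
All honest agents apply the same selector and output the jet of $y$. Sections 4 and 5 construct one. The main result is the following.

**Theorem 6.** Let Assumption 1 hold, and set
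$$\gamma^*=\frac{(2^{m+1}-1)F}{n-F}.$$

(a) If $n\le2^{m+1}F$, or if $\gamma<\gamma^*$, then no deterministic causal protocol, on any graph, achieves practical resilient EDC with accuracy $\gamma$.

(b) If $n>2^{m+1}F$ and Assumption 5 holds, the instantaneous protocol achieves resilient EDC with accuracy $\gamma^*$, $T=0$ and $M=CL$. Moreover, $y(t)$ always lies between the smallest and the largest honest signal.

(c) Under the hypotheses of (b), the sampled protocol achieves practical resilient EDC with accuracy $\gamma^*$, $T=\tau$, $M=CL$ and $E=3L(3\tau)^{m+1}$.

The constant $C$ does not depend on $n$, $F$ or $\mathcal G$. The proof is given in Section 7.

**Remark 7.** The protocol is much heavier than EDCHO. It relays the data of all agents, and the selector is defined through suprema over possible futures. Its purpose is to show that the bounds in (a) are exact.

**Remark 8.** The assumption $L>0$ is essential in (a). If the signals are polynomials of degree at most $m$, their future is known, and $n>(m+2)F$ suffices for the selection stage. Indeed, associate with each $H$ the convex hull of the polynomials $\bar v_R$ with $R\subseteq H$ and $|H\setminus R|\le(m+1)F$. Any $m+2$ of these hulls contain the average over the intersection of their sets $H$. Helly's theorem in dimension $m+1$ then gives a common polynomial.

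## 4 Towards a causal selector

Let $\mathcal U$ be a nonempty set of continuous functions $\mathbb R\to\mathbb R^n$ that coincide on $(-\infty,0]$. A *history* is a pair $\omega=(v,t)\in\mathcal U\times\mathbb R$, where $(v,t)$ and $(v',t)$ are identified if $v=v'$ on $(-\infty,t]$. A causal map is then simply a function on the set $\Omega$ of histories.

Given $\omega=(v,t)$ and $\omega'=(v',t')$, let $s\le\min(t,t')$ be the last time up to which $v$ and $v'$ agree. The *path* from $\omega$ to $\omega'$ runs backwards along $v$ to time $s$, and then forwards along $v'$. Its length
$$d(\omega,\omega')=(t-s)+(t'-s)$$
makes $\Omega$ a metric tree.

Let $\mathcal C$ be the set of functions $f:\Omega\to\mathbb R$ such that $f(v,\cdot)$ is regular for each $v$. The time derivatives of $f$ up to order $m$ can be computed from the left, so they are also functions on $\Omega$.

A *gate* is a pair $(\omega,G)$, where $G$ is a nonempty compact interval. A function $f$ *meets* the gate if $f(\omega)\in G$.

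**Theorem 9 (Causal finiteness principle).** Consider a family of gates with at least one gate at each history, and let $L'>0$. Suppose that any $2^{m+1}$ or fewer gates are met by some $f\in\mathcal C$ with $|f^{(p)}|\le L'$. Then all the gates are met by a single $y\in\mathcal C$ with $|y^{(p)}|\le CL'$.

**Corollary 10.** If $n>NF$, a selector exists.

**Proof.** Let $\mathcal U$ consist of the admissible inputs $v$, extended to negative times by their common initial Taylor polynomials. Take all the gates $((v,t),G_H(v,t))$.

Consider at most $N$ of them, with sets $H_1,\dots,H_l$, and let $R=\bigcap_aH_a$. Then $|H_a\setminus R|\le(N-1)F$ for each $a$. Hence $f(v,t)=\bar v_R(t)$ meets these gates, and $|f^{(p)}|\le L'$. Theorem 9 gives (7). ∎

## 5 Finiteness property of causal selection

We prove Theorem 9 by fixing the derivatives of the selection one at a time, from order $m$ down to order $0$. Each step halves the number of gates that we can meet together.

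For a finite nonempty set $S$ of gates, let $\mathcal T_S$ be the union of the paths between their histories, and let $h_S$ be its diameter. Fix one of these histories, $\omega_S$. For $0\le k\le p$, consider the following property of a family of gates.

> $\mathrm P_k(M)$: every set $S$ of at most $2^k$ gates is met by some $f\in\mathcal C$ with $|f^{(\mu)}|\le Mh_S^{p-\mu}$ on $\mathcal T_S$ for $k\le\mu\le p$.

The hypothesis of Theorem 9 implies $\mathrm P_p(L')$. At the other end, $\mathrm P_0(M)$ says that every gate contains $0$, because $h_S=0$ for a single gate.

Throughout this section, fix $k\in\{0,\dots,m\}$ and put $q=p-k$. We say that $f$ is *$(M,\delta)$-flat on $S$* if
$$|f^{(\mu)}|\le M\delta^{p-\mu}\ \text{ on }\mathcal T_S,\qquad k<\mu\le p .$$

### 5.1 Adjusting the higher derivatives

The first lemma shows that freedom in the $k$-th derivative gives freedom in all higher ones. Mixing two solutions with a variable weight is the idea known as Whitney convexity; see [7].

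**Lemma 11.** There is $\Lambda\ge1$, depending only on $m$, with the following property. Let $M,\delta>0$ and $h_S\le\delta$. Let $f_1,f_2\in\mathcal C$ meet $S$ and be $(M,\delta)$-flat on $S$, with
$$|f_2^{(k)}(\omega_S)-f_1^{(k)}(\omega_S)|\ge\Lambda M\delta^q .$$
Then, for any numbers $e_\mu$ with $|e_\mu|\le M\delta^{p-\mu}$, $k<\mu\le m$, some $f\in\mathcal C$ meets $S$ and satisfies
$$f^{(\mu)}(\omega_S)=e_\mu\ \ (k<\mu\le m),\qquad |f^{(k)}(\omega_S)-f_1^{(k)}(\omega_S)|\le\Lambda M\delta^q,$$
as well as $|f^{(p)}|\le\Lambda M$ on $\mathcal T_S$.

**Proof.** Rescale and shift time so that $M=\delta=1$ and $\omega_S$ is at time $0$. Then $|t|\le1$ on $\mathcal T_S$.

Let $\Xi$ be the compact set of polynomials $\xi$ of degree at most $m$ with $\max_{\mu\le k}|\xi^{(\mu)}(0)|=1$ and $|\xi^{(\mu)}(0)|\le1$ for $\mu>k$. For $\xi\in\Xi$, consider the linear map
$$\phi\mapsto\big((\phi\xi)^{(\mu)}(0)\big)_{k<\mu\le m}$$
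on polynomials of degree at most $m$. It is onto. Indeed, $\xi$ vanishes at $0$ to some order $j\le k$, so modulo $t^{p}$ the products $\phi\xi$ give all multiples of $t^j$.

The pseudoinverse of a surjective map depends continuously on the map. By compactness there is a constant $c_0$, which we take common to all $k$, with this property: every vector with entries in $[-1,1]$ has a preimage $\phi$ whose derivatives of all orders, including order $0$, are bounded by $c_0$ on $[-1,1]$. Set $\Lambda=2+18\cdot2^pc_0$.

Let $A=\max_{\mu\le k}|(f_2-f_1)^{(\mu)}(\omega_S)|\ge\Lambda$ and $Q=(f_2-f_1)/A$. The derivatives of $Q$ of orders $k+1,\dots,p$ are bounded by $2/A\le1$ on $\mathcal T_S$. So the Taylor polynomial of $Q$ at $\omega_S$ lies in $\Xi$. By Proposition 16, all derivatives of $Q$ up to order $p$ are bounded by $3$ on $\mathcal T_S$.

For $k<\mu\le m$, the numbers
$$e_\mu-f_1^{(\mu)}(\omega_S)-3c_0Q^{(\mu)}(\omega_S)$$
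are bounded by $2+6c_0/A\le3$. Choose $\phi$, with all derivatives bounded by $3c_0$ on $[-1,1]$, so that $(\phi Q)^{(\mu)}(\omega_S)$ equals these numbers. Put
$$f=f_1+(3c_0+\phi)Q .$$
Then $f^{(\mu)}(\omega_S)=e_\mu$. On $\mathcal T_S$, the weight $(3c_0+\phi)/A$ lies in $[0,1]$. Thus $f$ is pointwise a convex combination of $f_1$ and $f_2$ there, and it meets $S$. Finally, the Leibniz rule bounds the derivatives of $f-f_1$ up to order $p$ by $18\cdot2^pc_0$ on $\mathcal T_S$. This gives the two inequalities. ∎

### 5.2 Selecting one derivative

The next lemma produces the $k$-th derivative of the selection. It uses a Whitney partition of unity [16] supported in the past. Write $D_S(\omega)$ for the largest distance from $\omega$ to a history of $S$.

**Lemma 12.** Assign a nonempty interval $I_S$ to each set $S$ of at most $2^k$ gates. Suppose that some $I_S$ is bounded, and that
$$\operatorname{dist}(I_S,I_{S'})\le3\Lambda\,h_{S\cup S'}^q\quad\text{for all }S,S'. \tag{8}$$
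Then there are functions $r:\Omega\to[0,\infty)$ and $w:\Omega\to\mathbb R$ such that:

(i) along each $v$, $w$ is $C^{q-1}$, $w^{(q-1)}$ is $C$-Lipschitz, and $|w^{(j)}|\le Cr^{q-j}$ for $1\le j<q$;

(ii) $\operatorname{dist}(w,I_S)\le C(D_S+r)^q$ at every history and for every $S$;

(iii) wherever $r>0$ and $D_S\le r/4$, we have $[w-\alpha r^q,w+\alpha r^q]\subseteq I_S$, with $\alpha=(6/7)^q/4$.

**Proof.** *The local scale.* Let $X(\omega,\rho)$ be the intersection of all $I_S$ with $D_S(\omega)\le\rho$, or $\mathbb R$ if there are none. Define
$$r(\omega)=\sup\big(\{0\}\cup\{\rho>0:\operatorname{length}X(\omega,\rho)\ge\rho^q\}\big).$$
This is finite because some $I_S$ is bounded. Since $X(\omega,\rho)$ shrinks as $\rho$ grows, the inequality in the definition holds for $\rho<r(\omega)$ and fails for $\rho>r(\omega)$. Moreover, $X(\omega',\rho-d(\omega,\omega'))\supseteq X(\omega,\rho)$, so $r$ is $1$-Lipschitz.

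*A rough selection.* Put $K=3\Lambda2^q$. Since $h_{S\cup S'}\le2\max(D_S,D_{S'})$, condition (8) gives
$$\inf I_S-KD_S^q\le\sup I_{S'}+KD_{S'}^q .$$
Hence $b=\sup_S(\inf I_S-KD_S^q)$ is finite, and $\operatorname{dist}(b,I_S)\le KD_S^q$ for every $S$.

Where $r=0$, set $c=b$. Where $r>0$, the interval $X(\omega,r/2)$ has length at least $r^q$ and lies within distance $Kr^q$ of $b$. There, let $c$ be the point nearest to $b$ for which
$$(c-r^q/3,\;c+r^q/3)\subseteq X(\omega,r/2). \tag{9}$$
In both cases $|c-b|\le Cr^q$, and therefore
$$\operatorname{dist}(c,I_S)\le C(D_S+r)^q. \tag{10}$$

We claim that
$$|c(\omega)-c(\omega')|\le C\big(r(\omega)+d(\omega,\omega')\big)^q. \tag{11}$$
Take $\rho>r(\omega)+d(\omega,\omega')$. By (10), both $c(\omega)$ and $c(\omega')$ are within $C\rho^q$ of every $I_S$ with $D_S(\omega)\le\rho$. So the open interval between them, shortened by $C\rho^q$ at each end, lies in $X(\omega,\rho)$. That set has length less than $\rho^q$. Letting $\rho$ decrease gives (11).

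*Causal smoothing.* Fix $v$, and regard $r$ and $c$ as functions of time. Call a pair $(s,\ell)$ *active* if $\ell$ is an integer power of $2$, $s\in\ell\mathbb Z$, and $18\ell\le r(s)\le42\ell$. Fix a smooth $\psi\ge0$, supported in $[0,3]$ and equal to $1$ on $[1,2]$. Set $w(t)=c(t)$ if $r(t)=0$. Otherwise set
$$w(t)=\frac{\sum\psi((t-s)/\ell)\,c(s)}{\sum\psi((t-s)/\ell)}, \tag{12}$$
with sums over the active pairs. Only times $s\le t$ contribute, so $w$ is a function on $\Omega$.

Let $r(t)>0$. Choose a power of two $\ell$ with $20\ell\le r(t)<40\ell$, and $s\in\ell\mathbb Z\cap[t-2\ell,t-\ell]$. This pair is active, so the denominator in (12) is at least $1$. Conversely, every active pair with $t\in[s,s+3\ell]$ satisfies
$$t-s\le r(s)/6,\qquad r(t)\le\tfrac76r(s),\qquad 15\ell\le r(t)\le45\ell. \tag{13}$$
Thus at most eight pairs contribute, and the sums are locally finite on $\{r>0\}$. By (11), each contributing pair has $|c(s)-c(t)|\le Cr(t)^q$. Subtracting the constant $c(t)$ from every $c(s)$ in (12) and differentiating, we get
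$$|w-c|\le Cr^q,\qquad |w^{(j)}|\le Cr^{q-j}\quad(1\le j\le q)\qquad\text{on }\{r>0\}. \tag{14}$$
Together with (10), this proves (ii).

For (i), let $w_0=w$. For $1\le j<q$, let $w_j=w^{(j)}$ on $\{r>0\}$ and $w_j=0$ elsewhere. If $r(t_0)=0$, then $r(t)\le|t-t_0|$. So (11) and (14) give
$$|w_j(t)-w_j(t_0)|\le C|t-t_0|^{q-j}\qquad\text{for all }t\text{ and }0\le j<q. \tag{15}$$
Hence $w_j'=w_{j+1}$ everywhere for $j\le q-2$. To bound $w_{q-1}(t)-w_{q-1}(t')$, use (14) if $r$ has no zero in $[t,t']$, and use (15) at such a zero otherwise. This proves (i).

For (iii), suppose $D_S(v,t)\le r(t)/4$. By (13), each contributing $s$ satisfies
$$D_S(v,s)\le\big(\tfrac7{24}+\tfrac16\big)r(s)<r(s)/2 .$$
By (9) and (13), $I_S$ then contains $c(s)\pm\alpha r(t)^q$. Since $w(t)$ is a convex combination of these values $c(s)$, (iii) follows. ∎

### 5.3 Reducing the order

**Lemma 13.** Suppose that each history carries a gate and that $\mathrm P_{k+1}(1)$ holds. Then there is $z\in\mathcal C$ with $|z^{(p)}|\le C$ such that the shifted gates $(\omega,G-z(\omega))$ satisfy $\mathrm P_k(C)$.

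**Proof.** For $|S|\le2^k$, define
$$I_S=\{f^{(k)}(\omega_S):f\in\mathcal C\text{ meets }S\text{ and is }(\Lambda,h_S)\text{-flat on }S\}.$$
This is an interval, and it is nonempty by $\mathrm P_{k+1}(1)$.

One of these intervals is bounded. Let $S$ consist of $k+1\le2^k$ gates at distinct times along one $v$. The gates bound the $k$-th divided difference of $f$, and hence $f^{(k)}$ at some point of $\mathcal T_S$. Flatness bounds $f^{(k+1)}$ on $\mathcal T_S$, so $f^{(k)}(\omega_S)$ is bounded too.

To verify (8), put $\delta=h_{S\cup S'}$. Since $|S\cup S'|\le2^{k+1}$, some $f_1$ meets $S\cup S'$ and is $(1,\delta)$-flat on it. We claim that
$$\operatorname{dist}\big(f_1^{(k)}(\omega_S),I_S\big)\le\Lambda\delta^q. \tag{16}$$
This is clear if $\delta=0$. Otherwise, take $f_2$ that meets $S$ and is $(1,h_S)$-flat on $S$. If the $k$-th derivatives of $f_1$ and $f_2$ at $\omega_S$ differ by less than $\Lambda\delta^q$, then (16) holds. If not, apply Lemma 11 with $M=1$ and all $e_\mu=0$. The resulting function is $(\Lambda,h_S)$-flat on $S$ by Proposition 16, so (16) holds again.

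The same bound applies to $S'$, and flatness gives $|f_1^{(k)}(\omega_S)-f_1^{(k)}(\omega_{S'})|\le\delta^q$. This proves (8).

Take $r$ and $w$ from Lemma 12. Let $z$ be the $k$-fold integral of $w$ from time $0$, with $z=w$ if $k=0$. All inputs agree before time $0$, so $z$ is a function on $\Omega$. By (i), $z\in\mathcal C$, and there is a constant $C_1\ge\Lambda$ with
$$|z^{(\mu)}|\le C_1r^{p-\mu},\qquad k<\mu\le p. \tag{17}$$
Set $\varepsilon=\min\{1/4,\ \alpha/(\Lambda C_1)\}$.

Fix $S$ with $|S|\le2^k$, and write $h=h_S$, $r=r(\omega_S)$ and $w=w(\omega_S)$. By Proposition 16, it suffices to find $f$ that meets $S$, has $|f^{(p)}|\le C$ on $\mathcal T_S$, and satisfies
$$|(f-z)^{(\mu)}(\omega_S)|\le Ch^{p-\mu},\qquad k\le\mu\le m. \tag{18}$$
Then $f-z$ is the function required by $\mathrm P_k(C)$.

*Case $h\ge\varepsilon r$.* By (ii), $\operatorname{dist}(w,I_S)\le Ch^q$. If $h=0$, the interval $I_S$ is closed: it is the intersection of the gate intervals when $k=0$, and $\mathbb R$ when $k\ge1$. So, whether or not $h=0$, some $(\Lambda,h)$-flat $f$ meets $S$ with $|f^{(k)}(\omega_S)-w|\le Ch^q$. This is (18) for $\mu=k$. For $\mu>k$, (18) follows from flatness and (17).

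*Case $h<\varepsilon r$.* By (iii), there are $(\Lambda,h)$-flat functions $f_\pm$ that meet $S$ and have $f_\pm^{(k)}(\omega_S)=w\pm\alpha r^q$. Put
$$\delta=\varepsilon r,\qquad M=C_1\varepsilon^{1-q},\qquad e_\mu=z^{(\mu)}(\omega_S).$$
Then $f_\pm$ are $(M,\delta)$-flat, and $|e_\mu|\le M\delta^{p-\mu}$ for $k<\mu\le m$ by (17). Moreover,
$$\Lambda M\delta^q=\Lambda C_1\varepsilon r^q\le\alpha r^q .$$
Apply Lemma 11 to $(f_-,f_+)$ and to $(f_+,f_-)$. We obtain two functions that meet $S$, have higher derivatives $e_\mu$ at $\omega_S$, and have $p$-th derivative bounded by $\Lambda M$ on $\mathcal T_S$. At $\omega_S$, the first has $k$-th derivative at most $w$, and the second at least $w$. A convex combination $f$ has $k$-th derivative exactly $w$ there. For this $f$, the left side of (18) vanishes. ∎

**Proof of Theorem 9.** Apply Lemma 13 for $k=m,m-1,\dots,0$, each time dividing the gates by the current constant and multiplying back afterwards. The sum $y$ of the $p$ shifts belongs to $\mathcal C$ and satisfies $|y^{(p)}|\le CL'$. The gates shifted by $y$ satisfy $\mathrm P_0$, so $y$ meets every original gate. ∎

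## 6 Attack design

A divided difference of order $p$ involves only $p+1$ values of one function. A causal protocol, however, must be prepared for several futures at once. We exploit this by taking the two terms of each difference in different futures, so that the number of values doubles at each order. The doubling resembles Shvartsman's sharpness examples for Lipschitz selection, discussed in [8].

A *branching* consists of a finite set of scenarios $g$, test times $t_g\in(0,3)$, and separation times $0<\sigma_{gg'}<\min(t_g,t_{g'})$ for $g\ne g'$. A family $f=(f_g)$ of regular functions on $[0,3]$ is *consistent* if $f_g=f_{g'}$ on $[0,\sigma_{gg'}]$. Write
$$\|f\|=\max_g\max_{0\le\mu\le p}\|f_g^{(\mu)}\|_\infty .$$

**Lemma 14.** There is $C_2$, depending only on $m$, with the following property. For every $0\le k\le m$ and $0<\epsilon<1$, there are a branching with $2^{p-k}$ scenarios and nonzero weights $\nu_g$ such that:

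(A) every consistent $f$ satisfies $\big|\sum_g\nu_gf_g^{(k)}(t_g)\big|\le\epsilon\|f\|$;

(B) for every vector $x$ with $\sum_gx_g=0$, there is a consistent $f$, vanishing near $0$ and $3$, with
$$\|f\|\le C_2\|x\|_1,\qquad \nu_gf_g^{(k)}(t_g)=x_g,\qquad f_g^{(\mu)}(t_g)=0\quad(\mu<k).$$

**Proof.** Fix a smooth $\beta$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. We use downward induction on $k$.

For $k=m$, take two scenarios with $t_0=t_1=1$, separation time $1-\epsilon/2$, and weights $\nu_0=1$, $\nu_1=-1$. Integrating the $p$-th derivatives from the separation time gives (A). For (B), take
$$f_0=f_1=x_0\,\beta(t-1)\,(t-1)^m/m! .$$

Now let $k<m$, so that $q=p-k\ge2$. Take a branching for $k+1$ and $\epsilon/2$. Fix $\rho>0$ so that each interval $[t_g-\rho,t_g+\rho]$ lies in $(0,3)$ and to the right of all $\sigma_{gg'}$. Let $\delta$ be small and set
$$\eta=\delta^{\,q-1/4},$$
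so that $2\eta<\delta<\rho/2$. The constants in $O(\cdot)$ below may depend on the old branching and weights, but not on $\delta$ or $x$.

Replace each $g$ by two scenarios $g0$ and $g1$ that separate at $t_g-\delta$. All other separation times are inherited. Set
$$t_{g0}=t_g,\qquad t_{g1}=t_g+\eta,\qquad \nu_{g0}=-\nu_g/\eta,\qquad \nu_{g1}=\nu_g/\eta .$$

*Property (A).* Let $f$ be consistent, with $\|f\|\le1$. Since $f_{g0}=f_{g1}$ up to $t_g-\delta$, their $k$-th derivatives at $t_g+\eta$ differ by at most $2(2\delta)^q$. Since $k+2\le p$, Taylor's theorem gives
$$\frac{f_{g1}^{(k)}(t_g+\eta)-f_{g0}^{(k)}(t_g)}{\eta}=f_{g0}^{(k+1)}(t_g)+O(\eta+\delta^q/\eta).$$
The family $(f_{g0})_g$ is consistent for the old branching. Hence the new weighted sum has absolute value at most $\epsilon/2+O(\delta^{1/4})$, which is below $\epsilon$ for small $\delta$.

*Property (B).* Let $x$ have zero sum and $\|x\|_1\le1$. Put $x_g=x_{g0}+x_{g1}$, and let $(f_g)$ be the old family for this vector. With $s=t-t_g$, define
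$$f_{g0}=f_g+\beta(s/\rho)\Big(a\frac{s^k}{k!}+a'\frac{s^{k+1}}{(k+1)!}\Big),\qquad a=-\frac{\eta x_{g0}}{\nu_g},\quad a'=\frac{x_g}{\nu_g}-\frac{f_g^{(k)}(t_g+\eta)}{\eta}.$$
Since $f_g^{(k)}(t_g)=0$ and $f_g^{(k+1)}(t_g)=x_g/\nu_g$, both $a$ and $a'$ are $O(\eta)$. By construction,
$$\nu_{g0}f_{g0}^{(k)}(t_g)=x_{g0},\qquad \nu_{g1}f_{g0}^{(k)}(t_g+\eta)=x_{g1}.$$

The derivatives of $f_{g0}$ of order below $k$ vanish at $t_g$, and $f_{g0}^{(k)}=O(\eta)$ on $[t_g,t_g+\eta]$. So $f_{g0}^{(\mu)}(t_g+\eta)=O(\eta^{k+1-\mu})$ for $\mu<k$. We remove these derivatives in the second scenario by setting
$$f_{g1}=f_{g0}-\beta(s/\delta)\sum_{\mu<k}f_{g0}^{(\mu)}(t_g+\eta)\frac{(s-\eta)^\mu}{\mu!}.$$
This changes neither the function before $t_g-\delta$ nor its $k$-th derivative at $t_g+\eta$. Thus the new family is consistent and has the required derivatives at all test times.

It remains to bound its norm. With $j=k+1-\mu\ge2$, the correction of index $\mu$ has norm
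$$O(\eta^j\delta^{\mu-p})=O\big(\delta^{(j-1)(q-1)-j/4}\big)=O(\delta^{1/2}),$$
because $q\ge2$. For small $\delta$, the norm therefore grows by at most $1$. There are at most $m$ steps, so $C_2$ does not depend on $\epsilon$. ∎

## 7 Optimality of the protocol

**Proof of Theorem 6.** *Part (a).* The hypotheses imply $F\ge1$. Choose disjoint sets $B_1,\dots,B_N\subseteq\mathcal V$. If $n\le NF$, let them cover $\mathcal V$, with at most $F$ elements each. Otherwise let each have exactly $F$ elements. Put $H_g=\mathcal V\setminus B_g$.

For $i\in B_g$, let $x^i\in\mathbb R^N$ have entry $1-N$ in position $g$ and $1$ elsewhere. For the remaining agents, let $x^i=0$. Each $x^i$ has zero sum and $\|x^i\|_1\le2N$.

Consider the numbers $x^i_g$, $i\in H_g$. If $n\le NF$, they have mean $1$ and spread $0$. Otherwise they have mean $\gamma^*$ and spread $1$. In both cases,
$$\vartheta:=\text{mean}-\gamma\cdot\text{spread}>0, \tag{19}$$
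and $\vartheta$ does not depend on $g$.

Let all agents follow the protocol, and let $y=y_{1,0}$. We build the signals on consecutive windows $j=1,2,\dots$, starting at $T_1=0$. Suppose they have been defined up to $T_j$, with zero jets there. Apply Lemma 14 with $k=0$, and let $f^i$ be the family that (B) assigns to $x^i$. For $\lambda\ge1$ and $a=L/(2NC_2)$, scenario $g$ continues the signals by
$$u_i(T_j+\lambda s)=a\lambda^pf^i_g(s),\qquad 0\le s\le3 .$$
These signals satisfy Assumption 1. Call scenario $g$ *good* if, on this window, $y$ is regular and
$$|y^{(p)}|\le j,\qquad |y-\bar u_{H_g}|\le\gamma\Delta_{H_g}+j. \tag{20}$$

Suppose all scenarios are good. Let $Y_g(s)=y(T_j+\lambda s)/(a\lambda^p)$ be the rescaled output in scenario $g$. By causality, the family $Y$ is consistent. By (20),
$$|Y_g^{(p)}|\le j/a,\qquad |Y_g|\le2NC_2(1+2\gamma)+j/a .$$
Proposition 17 gives $\|Y\|\le M_j$, where $M_j$ depends on neither $\epsilon$ nor $\lambda$. At the test times, (19) and (20) give
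$$\nu_gY_g(t_g)\ge\vartheta-\frac{j|\nu_g|}{a\lambda^p}.$$
Summing over $g$ and using (A), we obtain
$$N\vartheta\le\epsilon M_j+\frac{j}{a\lambda^p}\sum_g|\nu_g| .$$
This is false if $\epsilon$ is chosen small and then $\lambda$ large. With these choices, some scenario is not good. Continue the signals with it, and set $T_{j+1}=T_j+3\lambda$.

This defines signals on $[0,\infty)$ that satisfy Assumption 1. Faulty agents are allowed to follow the protocol. So the resulting execution is admissible with honest set $\mathcal V$, and also with each honest set $H_g$.

Suppose the protocol achieved practical resilient EDC with accuracy $\gamma$. By (1) for $\mathcal V$, all outputs $y_{i,0}$ would eventually equal $y$. Applying Definition 2 to the finitely many sets $H_g$, the chosen scenario would then be good in every sufficiently late window. This contradicts the construction.

*Part (b).* By Proposition 18, the honest agents hold the same $v$, and $v_i=u_i$ for $i\in H$. They apply the selector of Corollary 10, which gives (1), and (2) with $M=CL$. For each $R\ne H$ in (6),
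$$|\bar v_R-\bar v_H|=\frac{|H\setminus R|}{|H|}\,\big|\bar v_R-\bar v_{H\setminus R}\big|\le\gamma^*\Big(\max_{i\in H}v_i-\min_{i\in H}v_i\Big). \tag{21}$$
By (7), $y(t)$ is a convex combination of the averages $\bar v_R(t)$. Hence it satisfies (3) and lies in the honest range.

*Part (c).* Again the honest agents hold the same $v$, and at each $t\ge\tau$ they know it up to time $t$. So (1) and (2) hold from time $\tau$. By Taylor's theorem, honest agents always pass the test (4). By (5), $v_i(t)$ is then a convex combination of Taylor polynomials of $u_i$ that are at most $3\tau$ old. Thus $|v_i-u_i|\le L(3\tau)^p$ for $i\in H$. Combining this with (21) gives
$$|y-\bar u_H|\le\gamma^*\Delta_H+(1+2\gamma^*)L(3\tau)^p .$$
Since $\gamma^*<1$, the claim follows. ∎

**Remark 15.** The same proof settles the criterion of [4], in which (3) is replaced by $|y-\bar u_H|^2\le\kappa\operatorname{Var}_H$, with $\operatorname{Var}_H$ the empirical variance of the honest signals. Under the hypotheses of (b), and with instantaneous communication, the optimal constant is
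$$\kappa^*=\frac{(2^{m+1}-1)F}{n-2^{m+1}F}.$$
For the upper bound, replace (21) by $|\bar u_R-\bar u_H|^2\le(|H\setminus R|/|R|)\operatorname{Var}_H$. For the lower bound, the numbers in (19) have mean $\gamma^*$ and variance $\gamma^*(1-\gamma^*)$, and $\kappa^*=\gamma^*/(1-\gamma^*)$. For $m=0$, this is the static lower bound $F/(n-2F)$ of [4].

## 8 Examples

A small example shows the mechanism of the attack. Let $m=F=L=1$ and $n=4$, and require $y$ to stay in the honest range. Then $y$ must lie between the two middle signals. With time shifted for convenience, suppose that up to time $-\delta$,
$$u_1=u_2=At,\qquad u_3=u_4=-At .$$

In one future, $(t+\delta)^2/2$ is added to $u_3$ and subtracted from $u_4$. Near $t=0$ the middle signals are $u_1$ and $u_2$, so $\dot y(0)=A$. In another future, the same is done to $u_1$ and $u_2$, so $\dot y(0)=-A$. The value $\dot y(-\delta)$ is common to both futures. Hence $\sup|\ddot y|\ge A/\delta$ in one of them, and this is arbitrarily large. With five agents on a complete graph, Theorem 6 keeps $y$ in the honest range with $|\ddot y|\le C$.

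The table lists the number of agents for one fault, and the best accuracy for $n=100$ and $F=2$.

| Order $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Sufficient for polynomial signals (Remark 8) | 4 | 5 | 6 | 7 | 8 |
| Least number under Assumption 1 | 5 | 9 | 17 | 33 | 65 |
| $\gamma^*$ for $n=100$, $F=2$ | $3/49$ | $1/7$ | $15/49$ | $31/49$ | impossible |

In particular, the setting simulated in [1], with $n=8$ and $m=3$, cannot tolerate one Byzantine agent in the sense of Definition 2, whatever the graph.

## 9 Conclusions

For scalar signals and deterministic protocols, resilient dynamic consensus of order $m$ requires more than $2^{m+1}F$ agents, and its best accuracy is $(2^{m+1}-1)F/(n-F)$. Both limits are attained on networks that support Byzantine agreement, up to an error $O(\tau^{m+1})$ under sampling. The exponential growth comes from having to remain smooth in every possible future.

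Three questions remain open here: an efficiently computable selector, a protocol that exchanges a single scalar between anonymous neighbors, and the threshold for vector signals whose estimate must stay in the honest convex hull.

## Appendix A Taylor estimates

**Proposition 16.** Let $f\in\mathcal C$ satisfy $|f^{(p)}|\le M$ on $\mathcal T_S$. Let $h_S\le\delta$ and $0\le j\le p$.

1. If $|f^{(\mu)}(\omega_S)|\le M\delta^{p-\mu}$ for $j\le\mu\le m$, then $|f^{(\mu)}|\le3M\delta^{p-\mu}$ on $\mathcal T_S$ for these $\mu$.
2. If these derivatives vanish at $\omega_S$, then they are bounded by $Mh_S^{p-\mu}$ on $\mathcal T_S$.

**Proof.** Each point of $\mathcal T_S$ is joined to $\omega_S$ by a path in $\mathcal T_S$ of length at most $h_S$. Along it, the derivative of $f^{(\mu)}$ with respect to length is $\pm f^{(\mu+1)}$. Repeated integration gives
$$|f^{(\mu)}|\le\sum_{i=0}^{m-\mu}|f^{(\mu+i)}(\omega_S)|\frac{h_S^i}{i!}+M\frac{h_S^{p-\mu}}{(p-\mu)!},$$
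which implies both claims. ∎

**Proposition 17.** A regular function on $[0,3]$ satisfies $\|f^{(\mu)}\|_\infty\le C(\|f\|_\infty+\|f^{(p)}\|_\infty)$ for $0\le\mu\le p$.

**Proof.** Let $P$ be the Taylor polynomial of degree $m$ of $f$ at $0$. All derivatives of $f-P$ up to order $p$ are bounded by $C\|f^{(p)}\|_\infty$. This bounds $\|P\|_\infty$, and all norms on polynomials of degree at most $m$ are equivalent. ∎

## Appendix B An auxiliary result on Byzantine agreement

**Proposition 18 (Interactive consistency [6, 14]).** Under Assumption 5, there is a deterministic routine with the following property. Each agent submits a value from a given set. After a number of rounds that depends only on $\mathcal G$ and $F$, all honest agents hold the same list of $n$ values, and the entry of each honest agent is the value it submitted.

The routine only copies and compares values, so they may be real numbers or jets.
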